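\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumitem, hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Why One Reflection Rules Out Smoothness in ReLU Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Katende proved that the squared loss of a single ReLU neuron with a nonzero label has no globally Lipschitz gradient. We give a three-sentence proof that computes no gradient of the loss. The losses at two opposite parameters add up to a polynomial minus a nonzero multiple of an absolute value, and the theorem can be read off from this identity. The argument applies even if the points of nondifferentiability are excluded. The same identity shows that the smoothness constants of surrogate losses must diverge.
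\end{abstract}

\section{Introduction}
\label{sec:intro}

A Lipschitz gradient is a standard hypothesis in convergence and stability bounds for gradient methods \cite{Nesterov2004,HardtRechtSinger2016}.
Katende \cite[Theorem~1]{Katende2025} showed that it already fails for one rectified linear unit (ReLU) fitted to one datum under the squared loss.
That proof computes the gradient in each activation region, places two points on a normal to the boundary between the regions, evaluates a quotient of norms, and shows that the quotient diverges.

The phenomenon itself is well known.
Laurent and von Brecht \cite{LaurentVonBrecht2018} study nondifferentiable minima of ReLU losses.
Kumar \cite[Section~3]{Kumar2024} observes that the activation is not $L$-smooth by comparing its derivatives at $h$ and $-h$.
Li, Zhou and Yan \cite{LiZhouYan2026} find the jump of the loss gradient across an activation boundary by direct differentiation.
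The shortest earlier route to Katende's theorem known to us is the folklore version of the same calculation: differentiate the two branches of the loss along a line, and compare the one-sided limits.

The aim of this note is to dispense with that calculation.
Reflecting the parameters through the origin exchanges the two branches, so the sum of the loss and its reflection is given by a single formula.
From this formula we obtain:
\begin{enumerate}[label=(\roman*), leftmargin=*]
	\item Katende's theorem in full, for every input and every convention for the gradient at the kink; and
	\item the divergence of surrogate smoothness constants \cite[Proposition~1]{Katende2025}, under weaker hypotheses.
\end{enumerate}
The theorem is elementary, and the saving over the folklore argument is one calculation rather than many lines.
The ingredients are also familiar.
Rewriting ReLU losses in terms of absolute values is standard \cite[Appendix~A.2]{TianSo2023}, pairing a ReLU with its reflection is used in learning from symmetric input distributions \cite{GoelKlivansMeka2018}, and our last step is the textbook observation about a kink that Kumar also uses.
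We claim only the way in which they are combined here.

\section{Setup and Notation}
\label{sec:setup}

Write $\sigma(u)=\max\{0,u\}$ and fix a datum $(x,y)\in\mathbb{R}^2$.
The loss studied in \cite{Katende2025} is
\begin{equation}
	\label{eq:loss}
	\mathcal{L}(\theta)=\frac12\big(\sigma(wx+b)-y\big)^2,
	\qquad \theta=(w,b)\in\mathbb{R}^2.
\end{equation}
It is locally a polynomial, hence differentiable, on the complement of the activation boundary,
\[
\Omega:=\{(w,b): wx+b\neq 0\}.
\]
This set contains $(0,b)$ for every $b\neq0$.
Vectors carry the Euclidean norm and matrices the operator norm.
A map is Lipschitz on a set if one constant serves for all pairs of points in it, whether or not the set is connected.

\section{Smoothness obstructions from a reflection identity}
\label{sec:obstruction}

\subsection{The condition to be refuted}

Global $L$-smoothness is the requirement that
\begin{equation}
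	\label{eq:L-smooth}
	\|\nabla\mathcal{L}(\theta)-\nabla\mathcal{L}(\theta')\|\le L\|\theta-\theta'\|
\end{equation}
for all $\theta,\theta'\in\mathbb{R}^2$.
We refute the weaker requirement that \eqref{eq:L-smooth} hold for all $\theta,\theta'\in\Omega$.
The conclusion therefore does not depend on whether, or how, a gradient is assigned on the activation boundary.

\subsection{Absence of a Lipschitz constant for the gradient}

\begin{theorem}[The ReLU loss is not globally $L$-smooth]
	\label{thm:main}
	Let $x\in\mathbb{R}$ and $y\neq0$. For the loss \eqref{eq:loss}, no finite $L$ satisfies \eqref{eq:L-smooth} on $\mathbb{R}^2$, or even on $\Omega$.
\end{theorem}

\begin{proof}
	One of $\sigma(b)$ and $\sigma(-b)$ is $|b|$ and the other is $0$, so
	\begin{equation}
		\label{eq:reflection}
		\mathcal{L}(0,b)+\mathcal{L}(0,-b)=y^2+\tfrac12b^2-y|b|.
	\end{equation}
	If \eqref{eq:L-smooth} held on $\Omega$, each of the first four terms would have a Lipschitz derivative on $\{b\neq0\}$, and hence so would $y|b|$.
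	But the derivative of $y|b|$ takes the distinct values $y$ and $-y$ at arbitrarily close points.
\end{proof}

\paragraph{Consequence for Hessian bounds.}
If $\mathcal{L}$ were twice differentiable on $\mathbb{R}^2$ with $\|\nabla^2\mathcal{L}\|\le L$, the mean value inequality would give \eqref{eq:L-smooth}.
So no classical global Hessian bound holds, which is the closing assertion of \cite[Theorem~1]{Katende2025}.
This completes the proof of that result, without its hypothesis $x\neq0$. The rest of this section is supplementary.

\begin{remark}[Sharpness]
	\label{rem:sharp}
	The hypothesis $y\neq0$ is necessary.
	For $y=0$ the gradient is $\sigma(wx+b)(x,1)$, which is Lipschitz with constant $1+x^2$.
	It is also necessary to read the Hessian assertion classically.
	For every $y$, the Hessian on $\Omega$ is either $0$ or $(x,1)(x,1)^\top$, so it is bounded almost everywhere.
\end{remark}

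\begin{remark}[Arbitrary depth and width]
	\label{rem:depth}
	Consider a fully connected ReLU network with biases, $k\ge1$ hidden layers, and a scalar affine output.
	Give the first layer zero weights and biases $(b,1,\dots,1)$.
	Give each later weight matrix a $1$ in its upper left entry and zeros elsewhere.
	Set the later hidden biases to $1$ and the output bias to $1-k$.
	The first unit of hidden layer $j$ then outputs $\sigma(b)+j-1$, so the network outputs $\sigma(b)$, and no preactivation vanishes when $b\neq0$.
	Along this line in parameter space, the proof of Theorem~\ref{thm:main} applies unchanged to the squared loss on any single datum with $y\neq0$.
\end{remark}

\subsection{Why the same identity governs smooth surrogates}

Identity \eqref{eq:reflection} involves only values of the loss, so it combines directly with pointwise convergence.
The next statement appears in \cite[Proposition~1]{Katende2025} for $x\neq0$ and $C^2$ activations with $|\sigma_\beta'|\le1$.
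The argument there uses a Hessian formula and the Arzel\`a--Ascoli theorem, neither of which is needed here.

\begin{proposition}[Divergence of surrogate constants]
	\label{prop:surrogate}
	Let $x\in\mathbb{R}$ and $y\neq0$, and let $\sigma_\beta:\mathbb{R}\to\mathbb{R}$ be differentiable functions that converge pointwise to $\sigma$ as $\beta\to\infty$.
	If each loss $\mathcal{L}_\beta(w,b)=\frac12(\sigma_\beta(wx+b)-y)^2$ has an $L_\beta$-Lipschitz gradient on $\mathbb{R}^2$, then $L_\beta\to\infty$.
\end{proposition}

\begin{proof}
	Put $E_\beta(b):=\mathcal{L}_\beta(0,b)+\mathcal{L}_\beta(0,-b)$. Then
	\[
	|E_\beta'(b)|
	=\big|(\partial_b\mathcal{L}_\beta)(0,b)-(\partial_b\mathcal{L}_\beta)(0,-b)\big|
	\le 2L_\beta|b|.
	\]
	For $t>0$, integration over $[0,t]$ gives the usual second-difference bound
	\[
	|E_\beta(t)-E_\beta(0)|\le L_\beta t^2.
	\]
	By pointwise convergence and \eqref{eq:reflection}, the left side tends to $|\frac12t^2-yt|$. Hence
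	\[
	\liminf_{\beta\to\infty}L_\beta\ge\Big|\frac12-\frac{y}{t}\Big|
	\qquad\text{for every }t>0,
	\]
	and the right side is unbounded as $t\downarrow0$.
\end{proof}

\section{Implications}

A stability bound that assumes \eqref{eq:L-smooth} globally does not apply to the loss \eqref{eq:loss} when $y\neq0$.
By Theorem~\ref{thm:main}, neither choosing a value for $\sigma'(0)$ nor deleting the activation boundary restores the assumption.
By Proposition~\ref{prop:surrogate}, smoothing the activation does not restore it with a uniform constant.
Remark~\ref{rem:sharp} shows further that the failure cannot be detected from the size of the Hessian at the points where it exists.

These statements concern a hypothesis used in stability proofs.
They do not assert that any particular training trajectory is unstable.

\section{Conclusion}

Along the bias axis, the ReLU loss and its reflection sum to a polynomial minus $y|b|$.
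That one term accounts for the absence of a Lipschitz gradient, for the role of the hypothesis $y\neq0$, and for the divergence of surrogate smoothness constants.

\end{document}
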